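# A Logarithmic Threshold for Sublinear Bayesian Regret in Distributionally Robust Quadrature Optimization with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust Bayesian quadrature optimization maximizes the worst expectation of a black-box function over a $\chi^2$ ball of radius $\rho$ on $n$ contexts. Regret bounds based on the information gain can stay linear until the horizon $T$ exceeds $n$. We determine when sublinear regret first becomes possible. Let $\kappa=\min\{1+2\rho,n\}$, and fix the number of actions and the noise level. For every known Gaussian prior with variances at most one, we give a policy with Bayesian regret
$$O\Big(T\big/\sqrt{\log(2+T/\log(e\kappa))}\Big).$$
When $\kappa$ is large and $T$ is at most a small multiple of $\kappa^{9/10}$, we construct a prior on which no policy does better, even without noise. Hence, as $\kappa\to\infty$, sublinear regret is attainable for all such priors exactly when $T/\log\kappa\to\infty$.

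## 1 Introduction

A decision that must perform well in many contexts can often be tested in only a few of them. Nguyen et al. (2020) formulate robust decision making with an expensive function $f$ as
$$\max_{x\in\mathcal X}R(x),\qquad R(x):=\min_{p\in\mathcal P_{n,\rho}}\sum_{i=1}^np_if(x,w_i),\tag{1}$$
where $\mathcal P_{n,\rho}$ is a $\chi^2$ ball around the uniform distribution on the contexts $w_1,\dots,w_n$. Their algorithm DRBQO selects an action by posterior sampling and queries the context of highest posterior variance. Their Bayesian regret bound grows with $\sqrt{T\gamma_T}$ and $\gamma_T\sqrt{(1+2\rho)n}$, where $\gamma_T$ is the maximum information gain.

For independent contexts, $\gamma_T$ is proportional to $T$ whenever $T\le n$, so the bound is linear there. This looks unavoidable for large radii. When $\rho\ge(n-1)/2$, the value $R(x)$ is the minimum over all contexts, and any unqueried context could be the worst one.

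However, the minimum of $n$ independent standard Gaussians has variance of order $1/\log n$. It can be predicted without locating the worst context. We show that a small number of adaptive queries brings any Gaussian prior into a similar state. Our contributions concern finite action sets and known Gaussian priors with variances at most one:

- An example on which DRBQO has linear regret for $T\le n/2$ (Section 3), and a different rule for selecting contexts (Section 4).
- A regret bound for that rule which holds for every kernel and radius. For a fixed number of actions and noise level, it is sublinear once $T\gg\log(e\kappa)$. This covers the worst case over $n=e^{o(T)}$ contexts (Theorem 1).
- A lower bound for all policies when $\kappa$ is large and $|\mathcal X|T\le\kappa^{9/10}$. For a fixed number of actions and noise level, it matches the upper bound up to a constant factor (Theorem 2).

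## 2 Related Work

Our work belongs to robust Gaussian process optimization in which the learner chooses the context. Bogunovic et al. (2018) treat worst-case objectives. Kirschner et al. (2020) treat distributional robustness and obtain frequentist regret $O(\beta_T\sqrt{T\gamma_T})$, where $\beta_T$ is a confidence width. For Gaussian priors, the closest results are those of Nguyen et al. (2020), Tay et al. (2024) and Inatsu (2025). The last gives expected regret of order $\sqrt{T\gamma_T}$, with logarithmic dependence on the domain size. All these guarantees need $\gamma_T=o(T)$ to be sublinear. Ours differs in that it also applies when $\gamma_T$ is proportional to $T$.

Our work is also related to the approximation of Gaussian suprema. De et al. (2024) approximate a supremum using few exact coordinates, with error proportional to its expectation; see also Nadimpalli (2026). We need an error that is small compared with one standard deviation, which can be $\sqrt{\log n}$ times smaller, and we only have noisy observations.

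The small variance of a maximum is known as superconcentration (Chatterjee, 2014). We use a criterion for it in the spirit of Benjamini et al. (1999), with degree-two Hermite coefficients in the role of influences, as in De et al. (2021). We prove the criterion in full but claim no priority for it. The use of a differential inequality along a martingale follows Eldan and Gross (2022).

## 3 Problem Setup

**Model.** The set $\mathcal X$ has $K\ge2$ actions. The function $f$ is drawn from a known Gaussian prior. We call the prior *admissible* if $\operatorname{Var}f(x,w_i)\le1$ for all $x,i$. Its mean is arbitrary, and we impose no RKHS norm bound. At time $t$ the policy chooses $(x_t,i_t)$ and observes $f(x_t,w_{i_t})$ with independent $\mathcal N(0,\sigma^2)$ noise. We write
$$\mathcal P_{n,\rho}=\{p\in\Delta_n:n\|p\|^2\le1+2\rho\},\qquad\kappa=\min\{1+2\rho,n\},\qquad\ell=\log(e\kappa).$$
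Every $p\in\mathcal P_{n,\rho}$ has $n\|p\|^2\le\kappa$. Throughout, $\|\cdot\|$ is the Euclidean or Hilbert–Schmidt norm, $Z$ is a standard Gaussian vector, and $c,C$ are positive absolute constants.

**Optimization goal.** We use the $\rho$-regret of Nguyen et al. (2020), namely $r_\rho(x)=\max_{x'}R(x')-R(x)$.

**Failure of standard methods.** Let $K=2$, $n\ge2T$ and $\rho\ge1/2$. For each action $x$, let $T$ contexts have independent $\mathcal N(a,1)$ values. Let all remaining contexts share the value $Z_x/2$, independently of these.

The uniform distribution on the remaining contexts lies in the ball, so $R(x)\to Z_x/2$ in $L^1$ as $a\to\infty$. The highest-variance rule queries only contexts of the first kind during the first $T$ rounds. Thus each $x_t$ is independent of $(Z_1,Z_2)$, and $\mathbb Er_\rho(x_t)\to1/(2\sqrt\pi)$. For large $a$, every policy using this rule, including DRBQO, has total expected $\rho$-regret at least $T/4$.

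## 4 Algorithmic Approach

Our algorithm learns only the linear and quadratic parts of the robust value. Fix a history and an action $x$, and write the posterior as $f(x,w_i)=\mu_i+\langle v_i,Z\rangle$ with $\|v_i\|\le1$. Then $R(x)=-F(Z)$, where
$$F(z)=\max_{p\in\mathcal P_{n,\rho}}\Big\{-\sum_ip_i(\mu_i+\langle v_i,z\rangle)\Big\}$$
is convex and 1-Lipschitz. Let $M(x)=-\mathbb EF(Z)$ be the posterior mean of $R(x)$, and set
$$g=\mathbb E\nabla F(Z),\qquad H=\mathbb E[\nabla F(Z)Z^\top]=\mathbb E[F(Z)(ZZ^\top-I)],\qquad q(x)=\|g\|^2+\tfrac12\|H\|^2.$$
The score $q(x)$ is the variance of the best quadratic approximation to $F$. The parameters are
$$N=3(1+\sigma^2)\ell,\qquad\delta=(KN/T)^{1/3},\qquad\beta=\sqrt{2\log(K/\delta)}.$$

**Algorithm 1.** If $\delta>1/4$, always play a maximizer of the prior mean $M$. Otherwise repeat the following until time $T$.

1. Compute $M$ and $q$ from the current posterior. Call $x$ *active* if $M(x)\ge\max M-\beta$.
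2. If every active $x$ has $q(x)\le2\delta$, commit to a maximizer of $M$ for all remaining rounds.
3. Otherwise take an active $x$ with $q(x)>2\delta$, and put $D=gg^\top+H^2$ and $J=I$.
4. Run a *batch* of $\lceil N/\delta\rceil$ queries at $x$, keeping $D$ and the $v_i$ fixed. Each time, query a context $i$ maximizing $v_i^\top JDJv_i$, and update
$$J\leftarrow J-\frac{Jv_iv_i^\top J}{\sigma^2+v_i^\top Jv_i}.$$

The next proposition explains why a batch of length proportional to $\ell$ is enough.

**Proposition 1.** *Let $\sigma>0$. Conditionally on the preceding history, a batch at $x$ reduces the posterior variance of $R(x)$ by at least $q(x)-\delta$ in expectation.*

*Proof.* We first recall an entropy argument, as in Russo and Zou (2016). By Jensen's inequality, every $p\in\mathcal P_{n,\rho}$ has $\sum_ip_i\log(np_i)\le\log\kappa$. The Gibbs variational inequality then gives
$$u\sum_ip_iX_i\le\log\kappa+\log\Big(\frac1n\sum_ie^{uX_i}\Big),\qquad u>0.$$
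Suppose the $X_i$ are centered Gaussians with variances at most $a^2$. Taking expectations and optimizing over $u$ yields
$$\mathbb E\sum_ip_iX_i\le a\sqrt{2\log\kappa},\tag{2}$$
even when $p$ depends on the $X_i$.

During the batch, $J\preceq I$ is the posterior covariance of $Z$. Let $\varphi=\operatorname{tr}(JD)$ and
$$a^2=\max_iv_i^\top JDJv_i=\max_i\big(\langle g,Jv_i\rangle^2+\|HJv_i\|^2\big).$$
Almost everywhere, $\nabla F(z)=-\sum_ip_i(z)v_i$ for an optimizer $p(z)$. Hence $g^\top Jg=\mathbb E\langle\nabla F,Jg\rangle\le a$. By (2),
$$\operatorname{tr}(JH^2)=\mathbb E\langle\nabla F,JHZ\rangle=\mathbb E\sum_ip_i(Z)\langle-HJv_i,Z\rangle\le a\sqrt{2\log\kappa}.$$
It follows that $\varphi^2\le3\ell a^2$. The next query lowers $\varphi$ by at least $a^2/(1+\sigma^2)\ge\varphi^2/N$, so it raises $1/\varphi$ by at least $1/N$. Thus $\varphi\le\delta$ at the end of the batch.

The queried contexts do not depend on observations within the batch. Put $\Pi=I-J$ for the final $J$. The new posterior mean of $F$ is distributed as $\mathbb E_{Z'}F(\Pi^{1/2}Z+J^{1/2}Z')$, where $Z'$ is an independent copy of $Z$. As a function of $Z$, this has mean gradient $\Pi^{1/2}g$ and mean Hessian $\Pi^{1/2}H\Pi^{1/2}$. By Bessel's inequality, its variance is at least
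$$g^\top\Pi g+\tfrac12\operatorname{tr}(\Pi H\Pi H)=q(x)-\varphi+\tfrac12\operatorname{tr}(JHJH)\ge q(x)-\delta.$$
The law of total variance finishes the proof. ∎

## 5 Theoretical Analysis

**Definition 1 (Bayesian regret).** For a policy $\pi$, let $\mathrm{BayesRegret}(T,\pi)=\sum_{t=1}^T\mathbb Er_\rho(x_t)$.

Theorem 2 of Nguyen et al. (2020) evaluates $x_t$ under a distribution in the ball chosen by the policy, which can only decrease the regret. Our upper bound therefore covers their definition as well. Our lower bound concerns Definition 1, which evaluates $x_t$ by the objective (1).

**Theorem 1.** *For all $K\ge2$, $n,T\ge1$, $\rho\ge0$, $\sigma>0$ and every admissible prior, Algorithm 1 satisfies*
$$\mathrm{BayesRegret}(T,\pi)\le CT\sqrt{\frac{\log K}{\log\big(2+\frac{T}{(1+\sigma^2)K\ell}\big)}}.$$

Proposition 1 limits the expected number of batches. At commitment, every active robust value has a small quadratic part, and convexity forces its entire variance to be small. The proof is in Appendix A.

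**Theorem 2.** *There is an absolute constant $\kappa_0$ with the following property. Let $K\ge2$, $\kappa\ge\kappa_0$ and $KT\le\kappa^{9/10}$, and put $\Lambda=\log(K+KT/\ell)$. There is a centered admissible prior such that, for every $\sigma\ge0$ and every policy,*
$$\mathrm{BayesRegret}(T,\pi)\ge cT\sqrt{\frac{\min\{\log K,\ \ell/\Lambda\}}{\Lambda}}.$$

In the construction, a context consists of $b$ factors with $m$ levels each, and the kernel is additive over the factors. Robust values fluctuate on the scale $1/\sqrt{\log m}$, while $T$ adaptive queries reveal almost nothing about them. The proof is in Appendix B.

**Corollary 1.** *Fix $K\ge2$ and $\sigma>0$. Let $V_T$ be the supremum over admissible priors of the optimal Bayesian regret. If $\kappa\ge\kappa_0$ and $KT\le\kappa^{9/10}$, then*
$$V_T=\Theta_{K,\sigma}\bigg(\frac{T}{\sqrt{\log(2+T/\log\kappa)}}\bigg).$$
*Along any sequence with $\kappa\to\infty$, we have $V_T=o(T)$ if and only if $T/\log\kappa\to\infty$.*

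*Proof.* In the stated range $\Lambda\le\ell$, so the two theorems match. Theorem 1 gives the "if" direction. If $T/\log\kappa$ is bounded along a subsequence, Theorem 2 eventually applies there and gives linear regret. ∎

The two theorems also match in their dependence on $K$ if, in addition, $T\ge K^2\ell$ and $\ell\ge\Lambda\log K$.

## 6 Discussion

For a fixed number of actions and noise level, sublinear Bayesian regret in (1) becomes possible at horizons just beyond $\log\kappa$. For the full simplex this is exponentially earlier than information-gain bounds guarantee in the worst case. Theorem 2 shows that the subsequent slow decay of the average regret cannot be improved in its range without restricting the prior.

Our policy uses the horizon and exact posterior expectations, and its constants are large. We make no claim about computational cost. For $T$ much larger than $Kn$, the existing bounds of order $\sqrt T$ are stronger than Theorem 1.

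## Appendix A

This appendix proves Theorem 1 after two auxiliary lemmas.

**Notations and conventions.** For 1-Lipschitz $F$, the variable $F(Z)-\mathbb EF$ has variance at most one and is 1-sub-Gaussian. For convex $F$ of finite variance, Paouris and Valettas (2018) prove
$$\Pr\big(F(Z)<\mathbb EF-u\sqrt{\operatorname{Var}F}\big)\le e^{-cu^2},\qquad u>1.\tag{3}$$
For symmetric matrices $B_k$, we use the bound (Tropp, 2012)
$$\mathbb E\operatorname{tr}\exp\Big(\sum_kZ_kB_k\Big)\le\operatorname{tr}\exp\Big(\tfrac12\sum_kB_k^2\Big).\tag{4}$$
Let $\psi(u)=u\log(4e^2/u)$. This function is increasing and concave on $[0,4]$. Notation inside each lemma is local.

**Lemma 1.** *Let $\Phi$ be smooth and convex, with bounded derivatives of every positive order and $\|\nabla^2\Phi\|\le2$. Put $H=\mathbb E\nabla^2\Phi(Z)$, $A=\mathbb E\nabla^3\Phi(Z)$ and $Q=\mathbb E\nabla^4\Phi(Z)$. Then*
$$\|A\|^2\le0.99\,\|H\|\|Q\|+C\psi(\|H\|^2).$$

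*Proof.* Let $G=\nabla^2\Phi(Z)\succeq0$. Gaussian integration by parts gives
$$\mathbb E[G_{ij}Z_k]=A_{ijk},\qquad\mathbb E[G_{ij}Z_kZ_l]=Q_{ijkl}+H_{ij}\mathbf 1\{k=l\}.$$
Assume $\tau:=\|A\|>0$, so that $H\ne0$. Choose an orthonormal basis in which the slices $A_i=(A_{ijk})_{jk}$ are orthogonal, and let $\omega_i=\|A_i\|$. By symmetry of $A$, we have $\sum_kA_k^2=\operatorname{diag}(\omega_i^2)$.

Set $\lambda=10^4$. Discard the indices with $\omega_i=0$, and give each other index the level $\lfloor\log_\lambda\omega_i\rfloor$. Also discard one residue class of levels modulo 150 whose total $\omega_i^2$ is at most $\tau^2/150$. The retained indices form blocks $\alpha\in\mathbb Z$ with
$$l_\alpha\le\omega_i<u_\alpha=\lambda^{149}l_\alpha\quad(i\in\alpha),\qquad u_\gamma/l_\alpha\le\lambda^{\gamma-\alpha}\quad(\gamma<\alpha).$$
Let $P_\alpha$ project onto block $\alpha$, let $d_\alpha$ be its rank, and put $P_{<\alpha}=\sum_{\gamma<\alpha}P_\gamma$. Define $\nu=\sum_{\alpha,k}\|P_\alpha A_kP_\alpha\|^2$.

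*Case 1: $\nu>\tau^2/150$.* Let $X_\alpha=\sum_kZ_kP_\alpha A_kP_\alpha$, so that $\nu=\mathbb E\langle G,\sum_\alpha X_\alpha\rangle$. We have $\sum_k(P_\alpha A_kP_\alpha)^2\preceq u_\alpha^2P_\alpha$. For $s\ge1$, the inequality $(y-s)_+^2\le e^{s(y-s)}$ and (4) give
$$\mathbb E\|(X_\alpha-su_\alpha P_\alpha)_+\|^2\le d_\alpha u_\alpha^2e^{-s^2/2}.$$
Now use $G\succeq0$, $X_\alpha\preceq su_\alpha P_\alpha+(X_\alpha-su_\alpha P_\alpha)_+$ and $\sum_\alpha d_\alpha u_\alpha^2\le\lambda^{298}\tau^2$. These yield
$$\nu\le\lambda^{149}\tau\big(s\|H\|+2e^{-s^2/4}\big).$$
Taking $s^2=2\log(4e^2/\|H\|^2)$ gives $\tau^2\le C\psi(\|H\|^2)$.

*Case 2: $\nu\le\tau^2/150$.* The entries of $A$ whose indices lie in three distinct blocks have squared mass at least $\tau^2-3\tau^2/150-3\nu\ge0.96\tau^2$.

For $i\in\alpha$, form $B_i$ from $A_i$ by keeping only the entries whose two indices are retained and at least one of which lies in a block below $\alpha$. By symmetry,
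$$b:=\sum_i\|B_i\|^2\ge\tfrac23\cdot0.96\tau^2=0.64\tau^2.$$
The Gram matrix $W_\alpha=(\langle B_i,B_j\rangle)_{i,j\in\alpha}$ satisfies $W_\alpha\preceq\operatorname{diag}(\omega_i^2)$, because the same entries are kept for all $i\in\alpha$. On the retained coordinates, define
$$U=\bigoplus_\alpha\Big(W_\alpha^{1/2}+\tfrac1{25}\operatorname{diag}(\omega_i)_{i\in\alpha}\Big),\qquad S_i=\sum_j(U^{-1/2})_{ij}B_j,$$
and let $N_\alpha=\sum_{i\in\alpha}S_i\otimes S_i$ and $N=\sum_\alpha N_\alpha$. Then $\|U\|\le\sqrt b+\tau/25\le1.05\sqrt b$.

*Step 1: the norm of $N$.* View $N_\alpha$ as an operator on matrices. Its nonzero eigenvalues are those of $W_\alpha^{1/2}U^{-1}W_\alpha^{1/2}\preceq W_\alpha^{1/2}$. Hence
$$\|N_\alpha\|^2\le\operatorname{tr}W_\alpha,\qquad\|N_\alpha\|_{\rm op}\le u_\alpha,\qquad\operatorname{tr}N_\alpha\le\sum_{i\in\alpha}\omega_i^2/l_\alpha.$$
For $\gamma<\alpha$, bound $\langle N_\alpha,N_\gamma\rangle$ by $\operatorname{tr}(N_\alpha)\|N_\gamma\|_{\rm op}$. Summing gives
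$$\|N\|^2\le b+2\tau^2/(\lambda-1).\tag{5}$$

*Step 2: the symmetrization of $N$.* Let $E_\alpha=\sum_{i\in\alpha}S_i^2\preceq(25/l_\alpha)\sum_{i\in\alpha}B_i^2$, and let $E_{\alpha\gamma}=P_\gamma E_\alpha P_\gamma$. Put $m_{\alpha\gamma}^2=\sum_{i\in\alpha}\|A_iP_\gamma\|^2$, so that $\sum_{\alpha,\gamma}m_{\alpha\gamma}^2\le\tau^2$. Since $B_iP_\gamma$ is obtained from $A_iP_\gamma$ by zeroing rows,
$$\|E_{\alpha\gamma}\|_{\rm op}\le\frac{25u_\gamma^2}{l_\alpha},\qquad\operatorname{tr}E_{\alpha\gamma}\le\frac{25m_{\alpha\gamma}^2}{l_\alpha},\qquad\|E_{\alpha\gamma}\|\le\frac{25u_\gamma m_{\alpha\gamma}}{l_\alpha}.\tag{6}$$
Consequently,
$$\sum_{i\in\alpha,j\in\beta}\|S_iP_\gamma S_j\|^2=\langle E_{\alpha\gamma},E_{\beta\gamma}\rangle\le\frac{625u_\gamma^2\min\{m_{\alpha\gamma},m_{\beta\gamma}\}^2}{l_\alpha l_\beta}.\tag{7}$$

Fix blocks $\alpha\ge\beta$. Let $\Pi_0=P_{<\beta}$, $\Pi_1=P_{<\alpha}-P_{<\beta}$ and $\Pi_2=I-P_{<\alpha}$. For $i\in\alpha$ and $j\in\beta$, expand $\operatorname{tr}(S_iS_jS_iS_j)$ into the 81 terms
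$$\operatorname{tr}(S_i\Pi_{c_1}S_j\Pi_{c_2}S_i\Pi_{c_3}S_j\Pi_{c_4}).$$
A nonzero term requires
$$\min(c_1,c_2)=\min(c_3,c_4)=0,\qquad\min(c_2,c_3)\le1,\qquad\min(c_4,c_1)\le1.$$
Thus one of the pairs $(c_1,c_3)$ and $(c_2,c_4)$ has one entry equal to 0 and the other at most 1. Indeed, if $c_1=0$ and $c_3=2$, then $c_4=0$ and $c_2\le1$. The case $c_2=0$ is symmetric.

For such a pair $(c,c')$, the term is at most $\|S_i\Pi_cS_j\|\|S_i\Pi_{c'}S_j\|$ in absolute value. Apply Cauchy–Schwarz over $i,j$, then the triangle inequality over blocks, and then (7). The sum of this term over $i,j$ is at most $625\,y_{\alpha\beta}y_{\beta\alpha}$, where
$$y_{\alpha\beta}=\sum_{r\ge1}\lambda^{-r}m_{\alpha,\beta-r}.$$
Minkowski's inequality gives $\sum_{\alpha,\beta}y_{\alpha\beta}^2\le\tau^2/(\lambda-1)^2$. Together with (5), the symmetrization of $N$ over its four indices satisfies
$$\|\operatorname{Sym}N\|^2=\tfrac13\|N\|^2+\tfrac23\sum_{i,j}\operatorname{tr}(S_iS_jS_iS_j)\le\frac b3+\frac{2\tau^2}{3(\lambda-1)}+\frac{54\cdot625\,\tau^2}{(\lambda-1)^2}\le0.36\,b.$$
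As $Q$ is symmetric, $\langle Q,N\rangle\le0.6\sqrt b\,\|Q\|$.

*Step 3: positivity of $G$.* For $i\in\alpha$, let $a_i$ be column $i$ of $U^{1/2}$, and let $Y_i=P_{<\alpha}S_i(2I-P_{<\alpha})$. The symmetric part of $Y_i$ is $S_i$. Hence
$$\sum_i\mathbb E[a_i^\top GY_iZ]=\sum_i\langle A_i,B_i\rangle=b.$$
Cauchy–Schwarz for the form $G\succeq0$ gives
$$b^2\le\langle H,U\rangle\Big(\langle Q,N\rangle+\sum_i\langle H,Y_iY_i^\top\rangle\Big).\tag{8}$$
By Cauchy–Schwarz with weights $2^{-r}$,
$$\sum_{i\in\alpha}Y_iY_i^\top\preceq4P_{<\alpha}E_\alpha P_{<\alpha}\preceq4\sum_{r\ge1}2^rE_{\alpha,\alpha-r}.$$
By (6), the last sum in (8) is therefore at most
$$100\sum_{r\ge1}(2/\lambda)^r\sum_\gamma\|P_\gamma HP_\gamma\|\,m_{\gamma+r,\gamma}\le\frac{200}{\lambda-2}\|H\|\tau\le0.03\sqrt b\,\|H\|.$$
Substituting into (8) gives $0.64\tau^2\le b\le0.63\|H\|\|Q\|+0.04\|H\|^2$, which proves the lemma. ∎

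**Lemma 2.** *Let $F$ be convex and 1-Lipschitz. If its best quadratic approximation in $L^2(Z)$ has variance at most $q\in(0,1/2]$, then $\operatorname{Var}F(Z)\le C/\log(1/q)$.*

*Proof.* Let $\theta_j$ be the squared norm of the degree-$j$ Hermite component of $F$. Then $\theta_1+\theta_2\le q$ and $\sum_jj\theta_j=\mathbb E\|\nabla F\|^2\le1$. Put $F_t(z)=\mathbb EF(z+\sqrt{1-t}\,Z)$ and
$$h(t)=\sum_{j\ge2}j(j-1)\theta_jt^{j-2}.$$
The Hermite expansion gives $h^{(r)}(t)=\mathbb E\|\nabla^{r+2}F_t(\sqrt tZ)\|^2$ for $r=0,1,2$.

For $t\le3/4$ we have $\|\nabla^2F_t\|\le2$, by Bessel's inequality applied to
$$\nabla^2F_t(z)=(1-t)^{-1/2}\,\mathbb E[\nabla F(z+\sqrt{1-t}\,Z)Z^\top].$$
If $h(0)=0$, the positive semidefinite Hessian of $F_{3/4}$ has Gaussian mean zero. Then $F$ is affine and the claim holds. We may therefore assume $h>0$.

For $t\le1/2$ and fixed $z$, apply Lemma 1 to $\Phi(\cdot)=F_{3/4}(z+s\,\cdot)$ with $s=\sqrt{3/4-t}\ge1/2$. Here $\mathbb E\nabla^r\Phi=s^r\nabla^rF_t(z)$. Divide by $s^6$ and average over $z\sim\mathcal N(0,tI)$. Cauchy–Schwarz and Jensen's inequality give
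$$h'\le0.99\sqrt{hh''}+C_1\psi(h).$$
With $y=\log(4e^2/h)\ge2$ and $p=-y'\ge0$, this reads
$$p\le0.99\sqrt{p'+p^2}+C_1y.$$

Let $C_2=\max\{100C_1,4\}$. Whenever $p>C_2y$, the last display forces $p'\ge0$. Since $y$ is nonincreasing, the inequality $p>C_2y$ then persists up to time $1/2$. If it held at some $t_0\le1/4$, we would get $y(1/2)\le y(t_0)-p(t_0)/4<0$, which is impossible.

Hence $y'\ge-C_2y$ on $[0,1/4]$. Since $h(0)\le2q$, we obtain $h(1/4)\le4e^2q^{c_0}$ with $c_0=e^{-C_2/4}$. For every integer $r\ge1$,
$$\operatorname{Var}F=\sum_{j\ge1}\theta_j\le q+4^rh(1/4)+1/r.$$
Take $r=\lceil c_0\log(1/q)/4\rceil$. ∎

*Proof of Theorem 1.* Given any history, sub-Gaussianity implies
$$\mathbb E\max_x\big(R(x)-M(x)\big)\le\sqrt{2\log K}.\tag{9}$$
Note that $T/((1+\sigma^2)K\ell)=3/\delta^3$. So (9) proves the theorem when $\delta>1/4$.

Now let $\delta\le1/4$. Regrets are nonnegative, so we may let exploration run without a time limit and then charge $T$ rounds to the committed action.

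The sum of the $K$ posterior variances of the $R(x)$ starts at no more than $K$. In expectation no summand increases, and by Proposition 1 each batch lowers the sum by at least $\delta$. The expected number of batches is therefore at most $K/\delta$.

By (9), an active action has conditional expected regret at most $2\beta$ at the start of its batch. Exploration thus costs at most
$$(K/\delta)(2N/\delta)(2\beta)=4T\delta\beta.$$

At commitment, Lemma 2 bounds the posterior variance of every active $R(x)$ by $C/\log(1/\delta)$. Since $-R(x)$ is convex in $Z$, (3) and a union bound give
$$\mathbb E\max_{x\text{ active}}\big(R(x)-M(x)\big)_+\le C\sqrt{\log K/\log(1/\delta)}.$$
Each inactive action satisfies
$$\mathbb E(R(x)-\max M)_+\le\int_\beta^\infty e^{-u^2/2}\,du\le\delta/K.$$
The total regret is at most
$$4T\delta\beta+T\delta+CT\sqrt{\log K/\log(1/\delta)}.$$
The first two terms are bounded by a constant multiple of the third. Finally, $\log(1/\delta)\ge c\log(2+3/\delta^3)$. ∎

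## Appendix B

This appendix proves Theorem 2.

**Construction.** Let $m\ge2$ and $b\ge1$ be integers with $m^b\le\kappa/2$. Split the contexts into $m^b$ nearly equal groups labeled by $u\in[m]^b$. Each group has at least $n/\kappa$ members, so its uniform distribution lies in $\mathcal P_{n,\rho}$.

Let $Z_{xji}$ be independent standard Gaussians. For $w$ in group $u$, set
$$f(x,w)=-\frac1{\sqrt b}\sum_{j=1}^bZ_{xju_j},\qquad\text{so that}\qquad R(x)=-\frac1{\sqrt b}\sum_{j=1}^b\max_{i\le m}Z_{xji}.$$
This prior is centered and has unit variances. Write $\bar R=\mathbb ER(x)$.

**Lemma 3.** *We have $\mathbb E\max_xR(x)-\bar R\ge c\sqrt{\min\{b,\log K\}/\log m}$.*

*Proof.* Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $y_0=\sqrt{2\log m}$. The maximum of $m$ standard Gaussians has density $m\phi\Phi^{m-1}\le1+y_0$. Above $y_0$ this follows from $m\phi\le1$. Below $y_0$ it follows from $\phi\le(1+y_0)(1-\Phi)$ and $m(1-\Phi)\Phi^{m-1}\le1$.

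Thus $Y_{xj}=-\max_iZ_{xji}$ has mean absolute deviation $\Delta\ge1/(4+4y_0)$ from its median. Let $\varepsilon_{xj}$ be the sign of this deviation. Then $\mathbb E[Y_{xj}\mid\varepsilon_{xj}]=\mathbb EY_{xj}+\Delta\varepsilon_{xj}$, and Jensen's inequality gives
$$\mathbb E\max_xR(x)-\bar R\ge\frac{\Delta}{\sqrt b}\,\mathbb E\max_x\sum_j\varepsilon_{xj}.$$

Let $r=\min\{b,\lfloor\log_2K\rfloor\}$. Split $[b]$ into $r$ parts of size at least $b/(2r)$. Condition on the signs of the sums over these parts, breaking ties at random. With probability at least $1/2$, some action has all $r$ signs positive. By Khintchine's inequality, its sum then has conditional mean at least $\sqrt{br}/2$.

For at least two i.i.d. symmetric variables, $\Pr(\max<-t)\le\frac13\Pr(\max>t)$ for $t>0$. Hence $\mathbb E\max\ge\frac23\mathbb E(\max)_+$. Applying this to the conditional means gives $\mathbb E\max_x\sum_j\varepsilon_{xj}\ge\sqrt{br}/6$. ∎

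**Lemma 4.** *Suppose that $m$ exceeds an absolute constant and $\max\{K,KT/b\}\le m^{0.95}$. Then any action $\hat x$ chosen after at most $T$ queries satisfies $\mathbb ER(\hat x)\le\bar R+m^{-1/100}$.*

*Proof.* We may give the policy noiseless answers, since it can add noise itself. We may also fix its internal randomness.

By Gram–Schmidt, the observations are equivalent to $\xi_t=\langle e_t,Z\rangle$ for $t\le T$. Here the $e_t\in\mathbb R^{Kbm}$ are orthonormal, and $e_t$ is determined by the history $\mathcal F_{t-1}$. If a query is redundant, we reveal an extra direction. Given $\mathcal F_t$, the vector $Z$ is Gaussian with mean $\sum_{s\le t}\xi_se_s$ and covariance $I-\sum_{s\le t}e_se_s^\top$.

*Step 1: reduction to locating the maximizers.* Fix $x$. Let $M_t(x)=\mathbb E[R(x)\mid\mathcal F_t]$ and $g_t=\mathbb E[\nabla_ZR(x)\mid\mathcal F_t]$. Given $\mathcal F_{t-1}$, the variable $M_t(x)$ is a function of the standard Gaussian $\xi_t$, with derivative $\langle g_t,e_t\rangle$. The Poincaré and Jensen inequalities give
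$$\mathbb E\big(M_t(x)-M_{t-1}(x)\big)^2\le\mathbb E\langle g_t,e_t\rangle^2\le\mathbb E\langle g_T,e_t\rangle^2.$$
Summing over $t$ and using orthonormality yields $\operatorname{Var}M_T(x)\le\mathbb E\|g_T\|^2$.

For a coordinate $v=(x,j,i)$, let $\pi_v$ be the probability given $\mathcal F_T$ that $Z_v$ is the maximum of row $(x,j)$. We have shown that
$$\sum_x\operatorname{Var}M_T(x)\le\frac1b\sum_v\mathbb E\pi_v^2.\tag{10}$$

*Step 2: large coordinates remain hidden.* Choose $a$ with $1-\Phi(a)=(\log m)/m$. For large $m$, we have $1\le a\le\sqrt{2\log m}$ and $e^{-a^2/2}\le(\log m)^2/m$.

Let $\tau_v$ be the last $t\in\{0,\dots,T\}$ with $\sum_{s\le t}e_{s,v}^2\le1/\log m$. It is a stopping time because $e_{t+1}$ is $\mathcal F_t$-measurable. Let $B_v=\{\tau_v<T\}\in\mathcal F_{\tau_v}$. Since $\sum_{s,v}e_{s,v}^2=T$,
$$\sum_v\Pr(B_v)\le T\log m.$$

Put $\mu_v=\sum_{s\le\tau_v}\xi_se_{s,v}$. The exponential martingale gives $\mathbb Ee^{2a\mu_v}\le e^{2a^2/\log m}\le e^4$. By Chernoff's bound,
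$$\zeta_v:=\Pr(Z_v>a\mid\mathcal F_{\tau_v})\le e^{-a^2/2+a\mu_v}.$$
Hence $\mathbb E\zeta_v^2\le\eta^2$, where $\eta=e^2(\log m)^2/m$.

Let $\pi_v'=\Pr(Z_v>a\mid\mathcal F_T)$. Outside $B_v$ it equals $\zeta_v$. Therefore
$$\mathbb E(\pi_v')^2\le\eta^2+\Pr(Z_v>a,B_v)=\eta^2+\mathbb E[\zeta_v\mathbf 1_{B_v}]\le\eta^2+\eta\sqrt{\Pr(B_v)}.$$

*Step 3: summation.* Let $\pi_v''$ be the probability given $\mathcal F_T$ that $Z_v$ is its row's maximum and is at most $a$. Then $\pi_v^2\le2(\pi_v')^2+2\pi_v''$. Within each row, the $\mathbb E\pi_v''$ sum to $\Phi(a)^m\le1/m$. By (10) and Cauchy–Schwarz,
$$\sum_x\operatorname{Var}M_T(x)\le2Km\eta^2+2\eta\sqrt{\frac{KT\,m\log m}{b}}+\frac{2K}m\le m^{-1/50}$$
for large $m$. Finally,
$$\mathbb ER(\hat x)-\bar R=\mathbb E[M_T(\hat x)-\bar R]\le\Big(\sum_x\operatorname{Var}M_T(x)\Big)^{1/2}\le m^{-1/100}.\qquad∎$$

*Proof of Theorem 2.* Let $m_0$ be a large absolute constant, and choose
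$$m=\min\{\lfloor\kappa/2\rfloor,\lceil m_0e^{2\Lambda}\rceil\},\qquad b=\lfloor\log(\kappa/2)/\log m\rfloor.$$
For large enough $\kappa_0$, we have $m\ge m_0$, $m^b\le\kappa/2$, $\log m\le C\Lambda$ and $b\ge\max\{1,\ell/(4\log m)\}$.

If $m=\lfloor\kappa/2\rfloor$, then both $K$ and $KT/b$ are at most $\kappa^{9/10}\le m^{0.95}$. Otherwise both are at most $4e^\Lambda\log m\le4\sqrt m\log m\le m^{0.95}$. So Lemma 4 applies to every $x_t$.

For large $m_0$, the error $m^{-1/100}$ is less than half the bound in Lemma 3. Thus, for every $t\le T$,
$$\mathbb Er_\rho(x_t)\ge c\sqrt{\frac{\min\{b,\log K\}}{\log m}}\ge c'\sqrt{\frac{\min\{\ell/\Lambda,\log K\}}{\Lambda}}.$$
Summing over $t$ proves the theorem. ∎
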